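\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\inter}{\mathrm{int}}
\newenvironment{proof}{{\quad\it Proof:\,}}{\hfill\rule{1.3ex}{1.3ex}\par}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\title{Monotone Bounds on Basins of Attraction of Bistable Systems: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit a theorem of Sootla and Mauroy on a bistable system whose vector field lies between those of two monotone bistable systems. Here bistable means having two ordered stable fixed points whose open basins are together dense in a common domain. Under conditions on the location of the fixed points, the theorem asserts that the basins of the three lower fixed points are nested and that those of the monotone systems are order-convex. We give a proof with one chain of inequalities for each inclusion, under weaker conditions. The outer bound and order-convexity are obtained as stated. The inner bound is obtained at every point whose trajectory converges to one of the two stable fixed points, which the original proof takes for granted. The remaining points form a nowhere dense set. An explicit three-state example shows that they must be excluded, so the inner bound is false as printed. Under the original hypotheses, we also give a necessary and sufficient condition for it to hold without exceptions.
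\end{abstract}

\section{Introduction}
Many models of biological switches are \emph{monotone}, meaning that their flows preserve a partial order, or become monotone once a few interactions are removed~\cite{sontag}. The basins of attraction of monotone systems have a rigid geometry (see e.g.~\cite{hs,jlz}). It is therefore natural to estimate the basins of a non-monotone system by those of monotone systems that bound it.

This was done by Sootla and Mauroy in~\cite[Theorem~1]{sm}, following related results on switching by pulses~\cite{soas} and on parameter-dependent monotone systems~\cite{sm0}. They consider bistable vector fields $g\preceq f\preceq h$ on a common domain, with $g$ and $h$ monotone. Each field has stable fixed points $x^\ast\preceq x^\bullet$ whose basins $\cB(x^\ast)$, $\cB(x^\bullet)$ are together dense in the domain. Assuming that
\begin{gather}
x^\ast_g,\,x^\ast_f,\,x^\ast_h\in\cB(x^\ast_g)\cap\cB(x^\ast_h),\label{eq:old}\\
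x^\bullet_f\notin[x^\ast_g,x^\ast_h],\label{eq:box}
\end{gather}
they state that $\cB(x^\ast_g)$ and $\cB(x^\ast_h)$ are order-convex and that
\begin{equation}\label{eq:claim}
\cB(x^\ast_g)\supseteq\cB(x^\ast_f)\supseteq\cB(x^\ast_h).
\end{equation}
We call these inclusions the \emph{outer} and the \emph{inner} bound. The proof in~\cite{sm}, which is the only one we know, has five steps. It traps trajectories twice in $\varepsilon$-enlarged intervals, imports order-convexity from~\cite{soas}, and passes through the auxiliary inclusion $\cB(x^\ast_g)\supseteq\cB(x^\ast_h)$.

That proof also assumes, once for $g$ and once for $f$, that the trajectory under consideration converges to one of the two stable fixed points. Density of the basins does not imply this. We show that the assumption is unnecessary for $g$, but cannot be dropped for $f$: \emph{the inner bound in~\eqref{eq:claim} is false as printed}. What we prove is
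\[
\cB(x^\ast_g)\supseteq\cB(x^\ast_f)\supseteq\cB(x^\ast_h)\setminus\Sigma_f,
\]
together with order-convexity, where $\Sigma_f$ is the nowhere dense set of points attracted to neither stable fixed point of $f$. Since $\Sigma_f$ is disjoint from $\cB(x^\ast_f)$, this is~\eqref{eq:claim} at every point where~\eqref{eq:claim} is true. Our proof of the inclusions needs no trapping intervals, no order-convexity and no auxiliary inclusion. Of the conditions~\eqref{eq:old}, it uses only $x^\ast_f\in\cB(x^\ast_g)$.

Several ingredients are known. The comparison principle goes back to M\"uller~\cite{muller} and Kamke~\cite{kamke}. Squeezing a trajectory between two convergent ones is standard in monotone systems theory. Ruling out a limit by comparing it with another limit appears in~\cite[Theorem~1]{sm0}, and the inequality $x^\ast_g\preceq x^\ast_f$ is derived as in~\cite{sm}. The simplification comes from two observations. For the outer bound, density of the basins supplies a convergent trajectory below the given one. For the inner bound, $h$ is needed only to bound a limit from above, and the lower bound on that limit is already contained in $x^\ast_f\preceq x^\bullet_f$.

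Section~\ref{s:prel} fixes the setting and proves the comparison principle. Subsection~\ref{ss:main} contains the main theorem and its proof. In Subsection~\ref{ss:exact} we determine when $\Sigma_f$ can be ignored. The counterexample is given in Section~\ref{s:ex}, and Section~\ref{s:conc} concludes.

\section{Preliminaries}\label{s:prel}
All vector fields are $C^1$ on an open set $\Omega\subseteq\R^n$, and $\phi_f(t,x)$ denotes the flow of $\dot x=f(x)$.

\emph{Partial Order.} We write $x\preceq y$ if $x_i\le y_i$ for all $i$, and $x\ll y$ if all these inequalities are strict. Let $[x,y]=\{z\,|\,x\preceq z\preceq y\}$. A set is \emph{order-convex} if it contains $[x,y]$ whenever it contains $x$ and $y$. A system is \emph{monotone} on $\cD$ if $\phi_f(t,x)\preceq\phi_f(t,y)$ for all $t\ge0$ and all $x\preceq y$ in $\cD$.

\emph{Bistable Systems.} As in~\cite[Definition~1]{sm}, the basin $\cB(x^\ast)$ of an asymptotically stable fixed point consists of all initial conditions whose trajectories converge to $x^\ast$. It is forward-invariant and open in $\R^n$. A subscript on a fixed point indicates the system to which the point and its basin belong. We adopt the assumptions of~\cite{sm}, spelling out the existence of solutions.
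\begin{enumerate}
\item[A1.] The system has two distinct asymptotically stable fixed points $x^\ast_f$, $x^\bullet_f$. The set $\cD_f=\cl(\cB(x^\ast_f)\cup\cB(x^\bullet_f))$ lies in $\Omega$, and solutions starting in it exist for all $t\ge0$.
\item[A2.] $x^\ast_f\preceq x^\bullet_f$.
\end{enumerate}
By A1, the set $\cD_f$ is forward-invariant and is the closure of its interior, and \emph{every nonempty open subset of $\cD_f$ meets one of the two basins}. Thus
\[
\Sigma_f=\cD_f\setminus\bigl(\cB(x^\ast_f)\cup\cB(x^\bullet_f)\bigr)
\]
is closed and nowhere dense. It is nonempty if $\cD_f$ is connected, because the basins are open and disjoint.

\emph{Comparison Principle.} To keep the paper self-contained, we derive this classical fact from Alekseev's variation of constants formula~\cite{alekseev}.

\begin{prop}\label{p:comp}
Let $g$, $f$, $h$ satisfy A1 with the same domain $\cD$. Let $g$ and $h$ be monotone on $\cD$, and let $g\preceq f\preceq h$ on $\cD$. Then for all $y\in\cD$ and $t\ge0$,
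\[
\phi_g(t,y)\preceq\phi_f(t,y)\preceq\phi_h(t,y).
\]
\end{prop}
\begin{proof}
Let $u$ be $g$ or $h$. By monotonicity, the matrix $\partial_x\phi_u(\tau,z)$ has nonnegative entries for $\tau\ge0$ and $z\in\inter(\cD)$, and by continuity for all $z\in\cD$. Put $z_s=\phi_f(s,y)$. Using $\partial_\tau\phi_u(\tau,z)=\partial_x\phi_u(\tau,z)u(z)$, we get
\[
\frac{d}{ds}\phi_u(t-s,z_s)=\partial_x\phi_u(t-s,z_s)\bigl(f(z_s)-u(z_s)\bigr).
\]
This is $\succeq0$ for $u=g$ and $\preceq0$ for $u=h$. Its integral over $[0,t]$ is $\phi_f(t,y)-\phi_u(t,y)$.
\end{proof}

\section{Basins of Attraction of Bistable Systems}
\subsection{Outer and Inner Bounds}\label{ss:main}

\begin{thm}\label{t:main}
Let $g$, $f$, $h$ satisfy A1--A2 with the same domain $\cD$. Let $g$ and $h$ be monotone on $\cD$, and let $g\preceq f\preceq h$ on $\cD$. Assume that
\[
x^\ast_f\in\cB(x^\ast_g),\qquad x^\bullet_f\notin[x^\ast_g,x^\ast_h].
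\]
Then
\begin{equation}\label{eq:main}
\cB(x^\ast_g)\supseteq\cB(x^\ast_f)\supseteq\cB(x^\ast_h)\setminus\Sigma_f,
\end{equation}
and both $\cB(x^\ast_g)$ and $\cB(x^\ast_h)$ are order-convex. \hfill$\diamond$
\end{thm}
\begin{proof}
i) \emph{Outer bound.} Let $y\in\cB(x^\ast_f)$. The nonempty open set $\{w\in\inter(\cD)\,|\,w\ll y\}$ contains a point $w$ of one of the two basins of $g$. Since $\phi_f(t,y)\to x^\ast_f\in\cB(x^\ast_g)$, we have $\phi_f(T,y)\in\cB(x^\ast_g)$ for some $T\ge0$. By monotonicity of $g$ and Proposition~\ref{p:comp},
\[
\phi_g(t+T,w)\preceq\phi_g(t+T,y)\preceq\phi_g\bigl(t,\phi_f(T,y)\bigr).
\]
As $t\to\infty$, the left side has a limit $\succeq x^\ast_g$ by A2, and the right side tends to $x^\ast_g$. Hence $y\in\cB(x^\ast_g)$.

ii) \emph{Inner bound.} We must show that no point $y$ lies in $\cB(x^\ast_h)\cap\cB(x^\bullet_f)$. For such a point, Proposition~\ref{p:comp} and A2 would give
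\begin{align*}
x^\ast_g&=\lim_{t\to\infty}\phi_g(t,x^\ast_f)\preceq x^\ast_f\preceq x^\bullet_f\\
&=\lim_{t\to\infty}\phi_f(t,y)\preceq\lim_{t\to\infty}\phi_h(t,y)=x^\ast_h,
\end{align*}
contrary to $x^\bullet_f\notin[x^\ast_g,x^\ast_h]$.

iii) \emph{Order-convexity.} Let $\cB$ be a basin of a system that satisfies A1 and is monotone on $\cD$, and let $x\preceq y$ lie in $\cB$. A trajectory starting in $[x,y]\cap\cD$ is squeezed between those of $x$ and $y$, so $[x,y]\cap\cD=[x,y]\cap\cB$. This nonempty set is both closed and open in the connected set $[x,y]$, and so it equals $[x,y]$.
\end{proof}

\begin{rem}
Theorem~\ref{t:main} concerns basins that are open in $\R^n$. One may instead restrict the state space beforehand to an order-convex, forward-invariant set $\cD=\cl(\inter(\cD))$, such as an orthant, and take basins relative to $\cD$. Then step ii) and the squeezing in step iii) are unchanged. Step i) applies to every $y\in\inter(\cD)$, and also to every $y\notin\Sigma_g$, by taking $w=y$. At the remaining boundary points the outer bound can fail. For instance, take $\cD=[0,\infty)$, $g(x)=-x(x-1)(x-2)(x-3)$, and $f=h=g+\varepsilon$ with $\varepsilon>0$ small. Then $0$ lies in $\cB(x^\ast_f)$ but is a fixed point of $g$ other than $x^\ast_g=1$. \hfill$\diamond$
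\end{rem}

\subsection{Inner Bounds Without Exceptions}\label{ss:exact}
The following consequences are not used in the proof of Theorem~\ref{t:main}. They describe when~\eqref{eq:claim} holds verbatim.

\begin{cor}\label{c:exact}
Under the assumptions of Theorem~\ref{t:main}:

(i) $\cB(x^\ast_h)\subseteq\inter(\cl(\cB(x^\ast_f)))$;

(ii) \eqref{eq:claim} holds if $\Sigma_f\subseteq\partial\cB(x^\bullet_f)$, or if $f$ is monotone on $\cD$;

(iii) if~\eqref{eq:old} is also satisfied, then~\eqref{eq:claim} holds if and only if $[x^\ast_g,x^\ast_h]\subseteq\cB(x^\ast_f)$. \hfill$\diamond$
\end{cor}
\begin{proof}
(i) The set $\cB(x^\ast_h)$ is open and $\Sigma_f$ is nowhere dense. So by~\eqref{eq:main}, $\cB(x^\ast_f)$ is dense in $\cB(x^\ast_h)$.

(ii) The open set $\cB(x^\ast_h)$ is disjoint from $\cB(x^\bullet_f)$, and hence from its boundary. This settles the first case. In the second case, $\cB(x^\ast_f)$ is order-convex by step iii) above. By density, each $y\in\cB(x^\ast_h)$ satisfies $w\ll y\ll z$ for some $w,z\in\cB(x^\ast_f)$, and so $y\in\cB(x^\ast_f)$.

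(iii) By~\eqref{eq:old} and order-convexity, $[x^\ast_g,x^\ast_h]\subseteq\cB(x^\ast_h)$, which gives necessity. For sufficiency, let $y\in\cB(x^\ast_h)$. Step i) with $h$ in place of $f$ shows that $y\in\cB(x^\ast_g)$. By Proposition~\ref{p:comp}, the distance from $\phi_f(t,y)$ to the compact set $[x^\ast_g,x^\ast_h]$ then tends to zero. The trajectory therefore enters its open neighborhood $\cB(x^\ast_f)$.
\end{proof}

The first condition in (ii) describes the familiar situation in which $\Sigma_f$ is just the separatrix between the two basins.

The bounds under parametric uncertainty in~\cite[Corollary~1]{sm} were deduced from~\eqref{eq:claim}. They remain valid, even without the hypothesis made there that $x^\ast(p_{\min})$ and $x^\ast(p_{\max})$ lie in each other's basins.

\begin{cor}
Let the systems $\dot x=f(x,p)$, $p\in[p_{\min},p_{\max}]$, satisfy A1--A2 with the same domain $\cD$. Let $\phi_f(t,x,p)\preceq\phi_f(t,y,q)$ for all $t\ge0$, all $x\preceq y$ in $\cD$, and all $p\preceq q$. Assume that
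\[
x^\bullet(p_{\min})\notin[x^\ast(p_{\min}),x^\ast(p_{\max})].
\]
Then the sets $\cB(x^\ast(p))$ are order-convex, and $\cB(x^\ast(p))\supseteq\cB(x^\ast(q))$ whenever $p\preceq q$. \hfill$\diamond$
\end{cor}
\begin{proof}
Order-convexity is step iii). Let $p\preceq q$. If a basin for $p$ meets a basin for $q$, then letting $t\to\infty$ shows that the first fixed point is $\preceq$ the second. By A1, $\cB(x^\ast(q))$ meets a basin for $p$, and $\cB(x^\bullet(p))$ meets a basin for $q$. With A2, this gives $x^\ast(p)\preceq x^\ast(q)$ and $x^\bullet(p)\preceq x^\bullet(q)$. If $\cB(x^\bullet(p))$ met $\cB(x^\ast(q))$, we would have
\[
x^\ast(p_{\min})\preceq x^\bullet(p_{\min})\preceq x^\bullet(p)\preceq x^\ast(q)\preceq x^\ast(p_{\max}),
\]
which is excluded. So the order-convex set $\cB(x^\ast(p))$ is dense in the open set $\cB(x^\ast(q))$. It then contains that set, as in the proof of Corollary~\ref{c:exact}(ii).
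\end{proof}

\section{Example: A Non-Monotone System Violating the Inner Bound}\label{s:ex}
We couple a scalar switch with the gradient flow of a tilted ``Mexican hat'' potential, a familiar example in which a sink attracts almost all points but not all. Let
\[
r^2=x_1^2+x_2^2,\quad \rho=\frac{5}{1+r^2}-1,\quad \sigma(s)=\frac{s(1-s^2)}{1+s^2},
\]
and define on $\R^3$
\begin{align*}
g(x)&=\bigl(-x_1-1,\ -x_2-\tfrac52,\ \sigma(x_3)\bigr),\\
f(x)&=\bigl(\rho x_1+\tfrac32,\ \rho x_2,\ \sigma(x_3)\bigr),\\
h(x)&=\bigl(-x_1+4,\ -x_2+\tfrac52,\ \sigma(x_3)\bigr).
\end{align*}
These fields are analytic and globally Lipschitz.

\begin{prop}
The fields $g$, $f$, $h$ satisfy the assumptions of Theorem~\ref{t:main} with $\cD=\R^3$, as well as~\eqref{eq:old}. Their stable fixed points are hyperbolic, with diagonal Jacobian matrices. Nevertheless, $\cB(x^\ast_h)\not\subseteq\cB(x^\ast_f)$. \hfill$\diamond$
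\end{prop}
\begin{proof}
i) \emph{The bounding systems.} Since $|x_i|/(1+r^2)\le\frac12$ for $i=1,2$, we have $g\preceq f\preceq h$. The systems $g$ and $h$ consist of decoupled scalar equations, so they are monotone. The equation $\dot s=\sigma(s)$ takes negative points to $-1$ and positive points to $1$. Hence $g$ and $h$ satisfy A1--A2, with
\begin{gather*}
x^\ast_g=(-1,-\tfrac52,-1),\qquad x^\ast_h=(4,\tfrac52,-1),\\
\cB(x^\ast_g)=\cB(x^\ast_h)=\{x\,|\,x_3<0\}.
\end{gather*}
The points $x^\bullet_g$, $x^\bullet_h$ are obtained by changing the last coordinate to $1$. The Jacobian matrix at these four points is $-I$.

ii) \emph{The system $f$.} Its first two equations form the gradient system $(\dot x_1,\dot x_2)=-\nabla V$ with
\[
V=\tfrac12r^2-\tfrac52\ln(1+r^2)-\tfrac32x_1.
\]
At a critical point $\rho x_1=-\frac32$, so $\rho\ne0$ and $x_2=0$. The first equation then becomes $(x_1-3)(x_1+1)(x_1+\frac12)=0$. The critical points are therefore $(3,0)$, $(-1,0)$ and $(-\frac12,0)$, where $\rho$ equals $-\frac12$, $\frac32$ and $3$, respectively.

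Since $V\to\infty$ as $r\to\infty$, every planar trajectory is bounded. Its limit set is connected and consists of critical points, so the trajectory converges to one of them. Suppose that $x_2(0)\ne0$, so that $x_2$ never vanishes. Near the last two critical points $\rho>0$, and $\dot x_2=\rho x_2$ makes $|x_2|$ increase. Hence neither point can be the limit, and the trajectory tends to $(3,0)$.

Put $x^\ast_f=(3,0,-1)$ and $x^\bullet_f=(3,0,1)$. At both points the Jacobian matrix is $\mathrm{diag}(-\frac75,-\frac12,-1)$. Their basins cover the dense set $\{x\,|\,x_2x_3\ne0\}$, so $f$ satisfies A1--A2.

iii) \emph{Failure of the inner bound.} The points $x^\ast_g$, $x^\ast_f$, $x^\ast_h$ and the interval $[x^\ast_g,x^\ast_h]$ lie in the plane $x_3=-1$, while $x^\bullet_f$ does not. This gives~\eqref{eq:old} and~\eqref{eq:box}. However, $(-1,0,-1)$ belongs to $\cB(x^\ast_h)$ and is a fixed point of $f$ different from $x^\ast_f$.
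\end{proof}

Condition~\eqref{eq:box} keeps the second stable fixed point of $f$ out of $[x^\ast_g,x^\ast_h]$, but it does not keep out unstable ones. This is why~\eqref{eq:claim} requires the stronger condition in Corollary~\ref{c:exact}(iii).

\section{Conclusion}\label{s:conc}
Under A1--A2 and the two location conditions of Theorem~\ref{t:main}, the monotone bounds on the basin of a bistable system follow from the comparison principle by one chain of inequalities each. The outer bound of~\cite{sm} holds as stated. The inner bound holds off the nowhere dense set $\Sigma_f$, and it can fail on that set. Under the original hypotheses, it holds everywhere exactly when $x^\ast_f$ attracts the whole interval $[x^\ast_g,x^\ast_h]$.

\end{document}
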